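# Global Path Following for Axisymmetric Underactuated Vehicles in Three Dimensions: The Average Curvature Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An axisymmetric underwater vehicle with linear damping and no sway or heave actuation is to follow a space curve at constant surge speed in an unknown constant current. Under sign conditions on the hull coefficients and a bound on the current, we study when a controller can combine global convergence, bounded velocities and invariance of the path. The deciding quantity is the average curvature of the path, and its critical value is the ratio $\kappa_*$ of lateral damping to lateral coupling. Below $\kappa_*$, an observer based controller has all three properties on every smooth path whose tangent has two bounded derivatives, whatever its peak curvature or slope. Above $\kappa_*$, no controller has them on a periodic path that is analytic or planar: for almost every admissible current, some motions on the path diverge at an explicit exponential rate. Hence the problem is solvable for a smooth closed path and all its small deformations if and only if the total curvature is less than $\kappa_*$ times the length.

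## 1 Introduction

This paper asks which space curves an underactuated marine vehicle can follow globally. A vehicle without side thrusters acquires lateral velocity when it turns. A path-following design is complete only when this velocity is shown to remain bounded.

In the plane, a freely propagated path frame is used in [3], and line-of-sight guidance is combined with a current observer in [4]. The sway velocity is analysed for Jordan curves in [5], and locally in the presence of a current in [2]. Our starting point is the global result of Belleter, Maghenem, Paliotta and Pettersen [1]. For the sway dynamics $\dot v=Xr+Yv$, they obtain globally asymptotically stable errors and bounded sway. They require a long look-ahead distance and a pointwise curvature bound of at most $|Y/X|/2$.

In three dimensions, a local solution is given in [6], straight lines are treated in [7], and the guidance kinematics are studied in [8]. The closest work is that of Matouš, Pettersen and Paliotta [9], who carry the method of [1] over to space curves and formations; see also [10]. For a single vehicle, [9] requires the same pointwise bound on the rates of change of both path angles, a slope below $45^\circ$, and a long look-ahead distance. These conditions are sufficient. We know of no matching necessary condition for space curves.

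We locate the threshold for a body of revolution under Assumptions 1–3 below. The control objective is that achieved in [1]: convergence, boundedness and invariance of the path. Let $\kappa_*=|Y/X|$, and let $\bar\kappa$ be the average of the unsigned curvature.

- If $\bar\kappa<\kappa_*$, the objective is met by an explicit controller with arbitrary positive gains and look-ahead constant (Theorem 1).
- If $\bar\kappa>\kappa_*$ on a periodic path that is planar, or whose curvature has only zeros of finite order, no controller meets it. For almost every admissible current, the lateral speed of some motions on the path grows at the exponential rate $|X|\bar\kappa-|Y|$ (Theorem 2).
- For periodic paths with positive curvature and small torsion, and in the absence of hydrostatic forces, invariance can be dropped from the impossibility statement. The threshold then increases by a factor that is of second order in the torsion (Theorem 3).

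The mechanism behind Theorem 2 is absent from the planar model. There, a left turn can undo the sway produced by a right turn. In space, a vehicle with large sideslip swings around its velocity vector until its nose points into the new turn, so that every turn adds lateral speed. The main difficulty is that this swing may be delayed at an inflection point. We show that such a delay requires the current to lie in one of finitely many planes.

Several tools come from earlier work. The observer is that of [11], as used in [1]. The guidance law combines the error-dependent look-ahead distance of [1] with a path variable update like that of [12]. Logarithmic Lyapunov functions for attitude errors appear in [13]. A similar alignment underlies the recovery of the length of a path from its hyperbolic development [14], and our test for delay is the matching argument used for canards [15].

Section 2 gives the model and Section 3 the problem. Section 4 derives the course and speed dynamics. The controller is designed in Section 5 and analysed in Section 6, and the converse results are proved in Section 7. Sections 8 and 9 contain case studies and conclusions.

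## 2 Vehicle Model

We consider a body of revolution with an axisymmetric mass distribution and linear damping, actuated in surge, pitch and yaw. Its roll equation decouples, and we take the roll rate to be zero. With the body frame at the pivot point, the lateral equation of [1] holds in both planes of symmetry:
$$\dot v_r=X(u)r+Y(u)v_r+F_2,\qquad \dot w_r=-X(u)q+Y(u)w_r+F_3 .$$
Here $u,v_r,w_r$ are the surge, sway and heave velocities relative to the water, and $q,r$ are the pitch and yaw rates. The functions $X,Y$ are affine. The terms $F_2,F_3$ are body components of a known constant vertical vector $F$, which accounts for any imbalance of weight and buoyancy.

Let $p\in\mathbb R^3$ be the position, $e$ the unit vector along the hull axis, and $\nu\perp e$ the lateral velocity, with body components $v_r,w_r$. For a unit vector $d$, let $\Pi_d$ be the orthogonal projection onto $d^\perp$. After the known terms in the actuated equations are cancelled, the model is
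$$
\begin{aligned}
\dot p&=ue+\nu+V, & \dot e&=\omega, & \dot u&=\tau_u,\\
\Pi_e\dot\nu&=X(u)\omega+Y(u)\nu+\Pi_eF, & \Pi_e\dot\omega&=\tau_\omega .
\end{aligned}\tag{1}
$$
The inputs are $\tau_u\in\mathbb R$ and $\tau_\omega\in e^\perp$, and the state $(p,e,u,\nu,\omega)$ is measured. For $F=0$, motion in a plane is described by the model of [1].

The desired surge speed $u_d>0$ is constant. We put $c(u)=u+X(u)$. When $X,Y,c$ appear without an argument, they are evaluated at $u_d$.

**Assumption 1.** The current $V\in\mathbb R^3$ is constant and unknown. It satisfies $|V|\le V_{\max}$ for a known $V_{\max}>0$. Such currents are called admissible.

**Assumption 2.** $Y<0$ and $-u_d<X<0$.

**Assumption 3.** For all $v\ge0$,
$$cu_d+v^2>V_{\max}\sqrt{c^2+v^2}. \tag{2}$$

We define $\kappa_*=|Y/X|$.

*Remark 1.* For diagonal mass and damping matrices, $X=-m_{11}u_d/m_{22}$ and $Y=-d_{22}/m_{22}$. Assumption 2 then says that $m_{11}<m_{22}$, as for a slender hull. Assumption 3 plays the role of Condition 1 in [1]. It implies $u_d>V_{\max}$. It holds if $u_d>2V_{\max}$ and $c\ge u_d/8$, since the right side of (2) is at most $V_{\max}c+v^2+V_{\max}^2/4$.

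## 3 Problem definition

A path is a smooth curve $P:\mathbb R\to\mathbb R^3$, parametrised by arc length $\theta$, whose tangent $T=P_\theta$ has bounded derivatives $T_\theta$ and $T_{\theta\theta}$. Its average curvature is
$$\bar\kappa=\limsup_{l\to\infty}\ \sup_{\theta_0}\ \frac1l\int_{\theta_0}^{\theta_0+l}|T_\theta|\,d\theta . \tag{3}$$

The path is *periodic* if $T$ has a period $L$. Closed curves, sinusoids and helices are periodic, and for them $L\bar\kappa$ is the total curvature of one period. The path has *finite type* if every zero of $T_\theta$ has finite order. Every analytic path other than a straight line has finite type.

An *on-path motion* is a solution of (1) with $u\equiv u_d$, $p=P(\theta(t))$ and $\dot\theta>0$.

A controller may have internal states, but may not use $V$. It *solves the global path-following problem* if the following hold for every admissible current.

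**(G1) Convergence.** From every initial state of the vehicle, the closed-loop solutions exist for all $t\ge0$. Along each of them, for some Lipschitz function $\theta(t)$,
$$u\to u_d,\qquad p-P(\theta)\to0,\qquad \dot p/|\dot p|-T(\theta)\to0 .$$

**(G2) Boundedness.** The velocities and inputs are bounded along every closed-loop solution.

**(G3) Invariance.** Every on-path motion occurs in closed loop for a suitable initial state of the controller.

Property (G3) says that a vehicle which follows the path exactly, with a converged observer, is not steered away from it. The design in [1] has this property in the plane, because the origin of its error system is an equilibrium for every value of the sway velocity.

## 4 Course and Speed Dynamics

Assumptions 2 and 3 are open conditions. We fix a compact interval $I$ centred at $u_d$ and a number $V_1>V_{\max}$ such that they hold with any $u\in I$ in place of $u_d$ and with $V_1$ in place of $V_{\max}$.

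Let $u\in I$, and let $\bar V(t)$ be either the current or a smooth estimate of it, with $|\bar V|\le V_1$. Define the speed $\sigma$, the course $d$, the curvature vector $k$ and an auxiliary speed $S$ by
$$\sigma d=ue+\nu+\bar V,\quad |d|=1,\qquad k=d',\qquad S=\sigma-\langle\bar V,d\rangle . \tag{4}$$
Throughout, a prime denotes $\sigma^{-1}\,\mathrm d/\mathrm dt$. Note that $\sigma\ge\sigma_0:=\min I-V_1>0$.

Since $\langle\dot\nu,e\rangle=-\langle\nu,\omega\rangle$, differentiation of (4) gives
$$\dot\sigma d+\sigma^2k=c(u)\omega-\langle\nu,\omega\rangle e+Y(u)\nu+f,\qquad f=\Pi_eF+\dot ue+\dot{\bar V}. \tag{5}$$

**Lemma 1 (Course and speed).** *The vector $k$ is an affine function of $\omega$, whose linear part is an isomorphism from $e^\perp$ to $d^\perp$. Moreover,*
$$S'=Y(u)-X(u)\langle k,e\rangle+O\!\left(\frac{1+|k|+|\dot u|+|\dot{\bar V}|}{\sigma}\right), \tag{6}$$
*with a constant that does not depend on the motion. In particular, $\sigma'$ is bounded whenever $k$, $\dot u$ and $\dot{\bar V}$ are bounded.*

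*Proof.* Let $\xi=c(u)e+\nu=\sigma d-\bar V+X(u)e$ and $D=\langle\sigma d,\xi\rangle$. By the choice of $I$ and $V_1$,
$$D=c(u)u+|\nu|^2+\langle\bar V,\xi\rangle>0 .$$
Also $D=\sigma^2+O(\sigma)$. By compactness at bounded speeds, $\sigma^2/D=1+O(1/\sigma)$ uniformly.

The vector $c(u)\omega-\langle\nu,\omega\rangle e$ is orthogonal to $\xi$. If it is parallel to $d$, it must vanish because $D>0$, and then $\omega=0$. Applying $\Pi_d$ to (5) now gives the first claim.

The inner product of (5) with $\xi$ is
$$D\sigma'=Y(u)|\nu|^2+\sigma^2\langle k,\bar V-X(u)e\rangle+\langle f,\xi\rangle . \tag{7}$$
Divide by $D$, and use $|\nu|^2=\sigma^2+O(\sigma)$ and $|\xi|=O(\sigma)$. Subtracting $\langle\bar V,d\rangle'=\langle\bar V,k\rangle+\langle\dot{\bar V},d\rangle/\sigma$ gives (6). ∎

For an on-path motion we take $\bar V=V$, so that $d=T$, $k=T_\theta$ and $\dot\theta=\sigma$. Then (4) gives
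$$\sigma=\frac{u_d+\langle V,e\rangle}{\langle T,e\rangle},\qquad \nu=\sigma T-V-u_de . \tag{8}$$

Conversely, every pair $(\theta,e)$ with $\langle T(\theta),e\rangle>0$ starts exactly one on-path motion. Take $\nu$ from (8), let $\dot\theta=\sigma$, and use Lemma 1 to choose $\omega$ so that $d'=\Pi_dT_\theta$. This equation is also solved by $T$, so $d=T$ throughout. The motion exists for all time, since $\dot\sigma/\sigma=\sigma'$ is bounded.

## 5 Controllers, Observer, and Guidance

In this section $k_u,k_1,k_2,\Delta_0,\lambda$ are arbitrary positive constants.

### 5.1 Surge velocity control

We use
$$\tau_u=-k_u(u-u_d). \tag{9}$$
There is a first time $t_0\ge0$ at which $u\in I$, and $u$ remains in $I$ afterwards. Before $t_0$ we set $\tau_\omega=-\omega$. The rest of the controller starts at $t_0$.

### 5.2 Ocean current estimator

With $\tilde p=p-\hat p$, the observer is
$$\dot{\hat p}=ue+\nu+\hat V+k_1\tilde p,\qquad \dot{\hat V}=k_2\tilde p . \tag{10}$$
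Let $\tilde V=V-\hat V$. The error $\zeta=(\tilde p,\tilde V)$ satisfies $\dot{\tilde p}=\tilde V-k_1\tilde p$ and $\dot{\tilde V}=-k_2\tilde p$, so it decays exponentially.

In (4) we take $\bar V=\operatorname{sat}(\hat V)$. Here $\operatorname{sat}$ is a smooth map with bounded derivatives, equal to the identity on the ball of radius $V_{\max}$, with values in the ball of radius $V_1$. The quantities $V-\bar V$, $\hat V-\bar V$ and $\dot{\bar V}$ are then $O(|\zeta|)$.

### 5.3 Guidance

Let $\eta=\hat p-P(\theta)$. The look-ahead distance $\Delta$, the desired course $\ell$ and the path variable update are given by
$$\Delta=\sqrt{\Delta_0^2+4|\eta|^2},\qquad a=T(\theta)-\frac\eta\Delta,\qquad \ell=\frac a{|a|},\qquad \dot\theta=\frac\sigma{|a|}. \tag{11}$$
Since $1/2<|a|<3/2$, the first two derivatives of $\ell$ with respect to $(\theta,\eta)$ are bounded. From (10) and (11),
$$\eta'=-\frac{\eta}{|a|\Delta}+(d-\ell)+\frac{\hat V-\bar V+k_1\tilde p}{\sigma}. \tag{12}$$
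Thus $\ell'$ is a known signal, and $|\ell'|=O(1+|\zeta|)$.

### 5.4 Steering

Define
$$h=\langle d,\ell\rangle,\qquad z=k-(\ell\times\ell')\times d-\lambda\Pi_d\ell\ \in d^\perp .$$
Since $\langle(\ell\times\ell')\times d,\ell\rangle=-\langle\ell',d\rangle$, we have
$$h'=\lambda(1-h^2)+\langle z,\ell\rangle . \tag{13}$$

By (5) and (9)–(12), $z$ is a smooth function of the vehicle and controller states. The unknown current enters $\dot z$ only through $\dot p$. The derivative $\partial z/\partial p$ is bounded, because $p$ appears only through the terms linear in $\tilde p$ in $\dot{\bar V}$ and in (12).

By Lemma 1, $\Pi_d\dot z$ is an invertible affine function of $\tau_\omega$. We choose the unique $\tau_\omega$ for which $\Pi_d\dot z$, computed with $\hat V$ in place of $V$, equals the first term on the right of
$$\Pi_d\dot z=\sigma\left(-\lambda z+\frac{\lambda^2}{1+h}\,\Pi_d\ell\right)+O(|\zeta|). \tag{14}$$
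The true derivative then satisfies (14).

The states $\hat p,\hat V,\theta$ may be given any values at $t_0$ for which $h>-1$. Such values always exist, because changing $\hat p$ changes $\ell$ and leaves $d$ fixed. This restriction on the controller's initial state is how the design avoids the topological obstruction to global attitude control [16].

## 6 Closed-Loop Analysis

We first show that the errors
$$E=(\eta,\ d-\ell,\ z,\ u-u_d,\ \zeta)$$
converge on every path. The curvature condition is then used to bound the lateral velocity. The lemmas of this section and the next are proved in the Appendix.

**Lemma 2 (Forward completeness and convergence).** *Every closed-loop solution exists for all $t\ge0$. Along it, $1+h$ is bounded away from zero, $E\to0$ exponentially, and $k-T_\theta(\theta)\to0$. There are constants $C,\mu>0$ such that $|E(t)|\le C|E(t_0)|e^{-\mu(t-t_0)}$ whenever $|E(t_0)|\le1/C$, regardless of the lateral speed.*

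The proof uses a Lyapunov function that blows up at $d=-\ell$. It bounds $k$, and Lemma 1 then excludes finite escape.

**Lemma 3 (Boundedness of the lateral velocity).** *If $\bar\kappa<\kappa_*$, then $\nu$ is bounded along every closed-loop solution.*

By (6), at high speed $S$ gains at most about $|X|$ per radian of turning and loses about $|Y|$ per unit of distance. The proof sums these contributions along the path.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $P$ be a path with $\bar\kappa<\kappa_*$. For all positive $k_u,k_1,k_2,\Delta_0,\lambda$, the controller of Section 5 solves the global path-following problem. The errors converge exponentially and are locally exponentially stable.*

*Proof.* By Lemma 3, $\sigma$ is bounded, so $\theta$ is Lipschitz. We have $p-P(\theta)=\eta+\tilde p$ and $\dot p=\sigma d+V-\bar V$. Hence Lemma 2 gives (G1).

The vector $k$ is bounded, and so is $\omega$ by Lemma 1. The inputs are continuous functions of $e,u,\nu,\omega,\tilde p,\hat V,\eta,T,T_\theta,T_{\theta\theta}$ on the set $h>-1$. These variables stay in a compact subset of that set, which gives (G2).

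Finally, take an on-path motion, and start the controller with $\hat p=p$, $\hat V=V$ and the true value of $\theta$. Then $t_0=0$ and $E(0)=0$, so $E\equiv0$ by Lemma 2. The closed-loop solution is therefore an on-path motion. By the uniqueness shown in Section 4, it is the given one. This proves (G3). ∎

## 7 Necessity of the Curvature Condition

We now study on-path motions, which do not depend on any controller. Primes are derivatives with respect to $\theta$.

Let $P$ be periodic and either planar or of finite type. There is then a smooth orthonormal frame $(T,N,B)$, with a signed curvature $\kappa$ and a torsion $\gamma$, such that
$$T'=\kappa N,\qquad N'=-\kappa T+\gamma B,\qquad B'=-\gamma N .$$
For a planar path we take $B$ constant and $\gamma=0$. For a path of finite type, $N$ is continued through a zero $\theta_1$ of order $m$ by normalising $T'/(\theta-\theta_1)^m$. In both cases the frame has period $2L$.

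Write the hull axis as
$$e=\cos\alpha\,T+\sin\alpha\,n,\qquad n=\cos\phi\,N+\sin\phi\,B,\qquad 0\le\alpha<\pi/2,$$
and let $b=\cos\phi\,B-\sin\phi\,N$. The vector $b$ is orthogonal to $T$ and $e$, and
$$\langle\nu,b\rangle=-\langle V,b\rangle,\qquad \langle e',b\rangle=(\phi'+\gamma)\sin\alpha-\kappa\cos\alpha\sin\phi .$$
For $\alpha>0$, the inner product of (5) with $b$ therefore gives
$$\phi'=-g\kappa\sin\phi-\gamma+\frac{\langle Z,b\rangle}{c\sigma\sin\alpha},\qquad g=\frac{\sigma-c\cos\alpha}{c\sin\alpha},\qquad Z=YV-F. \tag{15}$$
By (8), $\cos\alpha=O(1/\sigma)$. Together with (6), this gives, for large $\sigma$,
$$g=\frac\sigma c+O(1/\sigma),\qquad S'=|X|\kappa\cos\phi-|Y|+O(1/\sigma). \tag{16}$$

At high speed, (15) pulls $n$ strongly towards the principal normal $T'/|T'|$, where $\kappa\cos\phi=|\kappa|$. When $\kappa$ changes sign, the attracting direction becomes repelling. The next lemma shows that the vehicle does not linger there.

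**Lemma 4 (Passage through an inflection).** *Let $\kappa$ change from positive to negative at a zero $\theta_1$ of finite order. There is an affine plane $\mathcal E_1\subset\mathbb R^3$ with the following property. For each admissible $V\notin\mathcal E_1$ and each $r>0$, no on-path motion with sufficiently large $\sigma(\theta_1)$ satisfies $\cos\phi\ge0$ on all of $[\theta_1-r,\theta_1+r]$.*

A lingering motion would have to match one asymptotic expansion on each side of $\theta_1$. The proof shows that the two expansions disagree unless $V\in\mathcal E_1$.

We now define a set $\mathcal E$ of exceptional currents and a class of favourable states.

- **Finite type.** Let $\mathcal E$ be the union of the planes of Lemma 4 over the sign changes in one period, where $(N,B)$ is replaced by $(-N,-B)$ when needed. Let $\psi\in[0,\pi]$ be the angle between $n$ and $T'$. A state is favourable if $\psi\le3\pi/4$.
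- **Planar.** Let $\mathcal E=\{V:\langle YV-F,B\rangle=0\}$. For $V\notin\mathcal E$, choose the sign of $(N,B)$ so that $\langle Z,B\rangle>0$. A state is favourable if $\sin\phi\ge\sigma^{-3}$.

For a path in both classes, either definition may be used. Fix $\theta_0$ with $\kappa(\theta_0)\ne0$.

**Lemma 5 (Alignment over one period).** *Let $V\notin\mathcal E$ be admissible and let $\delta>0$. There is $M$ such that every on-path motion that is favourable at $\theta_0$, with $\sigma(\theta_0)\ge M$, is favourable at $\theta_0+L$ and satisfies*
$$\int_{\theta_0}^{\theta_0+L}\kappa\cos\phi\,d\theta\ \ge\ L\bar\kappa-\delta .$$

**Theorem 2.** *Let Assumptions 1–3 hold. Let $P$ be a periodic path, planar or of finite type, with $\bar\kappa>\kappa_*$. There is a finite union $\mathcal E$ of affine planes, which can be taken empty if the curvature never vanishes, with the following property. For every admissible $V\notin\mathcal E$, a nonempty open set of on-path motions satisfies*
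$$\lim_{t\to\infty}\frac1t\ln|\nu(t)|=|X|\bar\kappa-|Y|>0 .$$
*Consequently, no controller satisfies both (G2) and (G3).*

*Proof.* Put $\rho=|X|\bar\kappa-|Y|$. Over one period, $S$ and $\sigma$ have the same increment. The integral in Lemma 5 is at most $L\bar\kappa$. Hence (16) and Lemma 5 give, uniformly over favourable states,
$$\sigma(\theta_0+L)-\sigma(\theta_0)\to\rho L\qquad\text{as }\sigma(\theta_0)\to\infty . \tag{17}$$

Choose $M$ as in Lemma 5, and so large that this increment exceeds $\rho L/2$ whenever $\sigma(\theta_0)\ge M$. The favourable states with $\sigma\ge M$ contain an open set: by (8), it suffices to take $\alpha$ and $\phi$ close to $\pi/2$.

By induction, a motion starting in this set is favourable at every $\theta_0+jL$, and its speed tends to infinity. Since $\sigma'$ is bounded, (17) gives $\sigma/\theta\to\rho$. From $\dot\theta=\sigma$ we get $t^{-1}\ln\theta\to\rho$, and $|\nu|/\sigma\to1$ gives the stated rate.

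Since $V_{\max}>0$, some admissible current lies outside $\mathcal E$. For that current, (G3) contradicts (G2). ∎

**Corollary 1.** *Let Assumptions 1–3 hold, and let $P$ be a smooth closed path of length $L$. The global path-following problem is solvable for all smooth closed paths in some $C^2$-neighbourhood of $P$ if and only if*
$$|X|\int_0^L|T_\theta|\,d\theta<|Y|\,L. \tag{18}$$

*Proof.* Condition (18) is open in the $C^2$ topology, so Theorem 1 gives sufficiency. If (18) fails, shrink $P$ slightly, which makes $\bar\kappa>\kappa_*$. Then approximate it in $C^2$ by a trigonometric polynomial. Theorem 2 applies to the resulting analytic path. ∎

The divergent motions of Theorem 2 start with large sideslip. When the torsion is small, no initial state avoids divergence.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $F=0$ and $V=0$. Let $P$ be periodic with $\kappa>0$, and put $g_0=2\sqrt{u_d|X|}/c$ and $\Gamma=\max|\gamma|/\kappa$. Suppose that*
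$$\Gamma<g_0\qquad\text{and}\qquad\bar\kappa\sqrt{1-\Gamma^2/g_0^2}>\kappa_* .$$
*Then every on-path motion is unbounded, and no solution of (1) with bounded velocities converges to the path in the sense of (G1).*

*Proof.* Write $v=|\nu|$. On the path, $\sigma^2=u_d^2+v^2$, $\tan\alpha=v/u_d$ and $D=cu_d+v^2$. For $v>0$, equations (7) and (15) become
$$
\begin{aligned}
(v+X\alpha)'&=|X|\kappa\cos\phi-|Y|\sin\alpha,\\
\phi'&=-g\kappa\sin\phi-\gamma,\qquad g=\frac{v^2+u_d|X|}{cv}\ge g_0 .
\end{aligned}\tag{19}
$$
At $v=0$, (5) gives $e'=u_d\kappa N/c$. Thus $\langle e,N\rangle'=\kappa|X|/c>0$ and $\langle e,B\rangle'=0$ there. So $\phi\to\pi$ just before a zero of $v$, and $\phi\to0$ just after it.

Choose $\phi_0\in(0,\pi/2)$ with $g_0\sin\phi_0>\Gamma$ and $\bar\kappa\cos\phi_0>\kappa_*$, and take $\phi\in(-\pi,\pi]$. Where $|\phi|\ge\pi-\phi_0$, the nonnegative quantity $v+X\alpha$ decreases at a rate bounded away from zero. Where $\phi_0\le|\phi|\le\pi-\phi_0$, the same is true of $|\phi|$. Every motion therefore enters the sector $|\phi|\le\phi_0$.

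It cannot leave this sector, either through its sides or through $v=0$. Inside it, $(v+X\alpha)'\ge|X|\kappa\cos\phi_0-|Y|$, and the right side has positive mean. Hence $v\to\infty$.

Now suppose that a solution with bounded velocities satisfies (G1). Shift time by $t_j\to\infty$ and shift $\theta$ by whole periods, translating $p$ accordingly. Along a subsequence, $p,\theta,e,\nu$ converge locally uniformly and $\omega$ converges weakly. The equations for $p,e,\nu$ are affine in $\omega$, so they hold almost everywhere in the limit.

The limit has $u=u_d$, $p=P(\theta)$ and $d=T(\theta)$. By Lemma 1, its $\omega$ agrees almost everywhere with the smooth function of $(\theta,e,\nu)$ used in Section 4. It is thus a bounded on-path motion, which is a contradiction. ∎

## 8 Case Study

For numerical values we use $\kappa_*=0.26\ \mathrm m^{-1}$, the ratio reported in [9] for a small survey vehicle.

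### 8.1 Sinusoidal and lawnmower paths

A horizontal sinusoid with maximal tangent angle $\vartheta$ has total curvature $4\vartheta$ per period. The problem is solvable if the arc length of a period exceeds $4\vartheta/\kappa_*$, and unsolvable if it is smaller.

Consider next a smooth periodic lawnmower pattern, in which straight legs are joined by monotone U-turns, alternately left and right. If one leg and one turn have total length $l$, then $\bar\kappa=\pi/l$. The threshold is $l=\pi/\kappa_*\approx12.1$ m, however tight the turns are. The pointwise bound $\kappa_*/2$ would require a turning radius of about $7.7$ m or more, whatever the length of the legs.

The planar model does not detect either threshold. Suppose that $F=0$ and that the current and the on-path motion are horizontal. The heading $\chi$ is then bounded, and
$$\frac{\mathrm d}{\mathrm dt}(v_r-X\chi)=Y(v_r-X\chi)+XY\chi$$
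shows that the sway is bounded at every scale of the path. By Theorem 2, an arbitrarily small vertical current produces divergent motions as soon as $\bar\kappa>\kappa_*$. In a horizontal current, any $F\ne0$ has the same effect.

### 8.2 Knotted paths

Milnor [17] proved that the infimum of the total curvature over a tame knot type $\mathcal K$ is $2\pi\operatorname{br}(\mathcal K)$, where $\operatorname{br}$ is the bridge number. Total curvature is unchanged by scaling. Hence a smooth path of type $\mathcal K$ and length $L$ satisfying (18) exists if and only if
$$L>2\pi\operatorname{br}(\mathcal K)/\kappa_* .$$
The limit is about $24.2$ m for an unknotted loop and $48.3$ m for a trefoil.

### 8.3 Helical paths

Let $F=V=0$, and let $\kappa$ and $\gamma$ be constant. By (19), a steady on-path motion with lateral speed $v>0$ exists exactly when
$$\kappa^2=\kappa_*^2\sin^2\alpha+\gamma^2/g^2 .$$
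The right side tends to zero with $v$ and exceeds $\gamma^2/g_0^2$ at $v^2=u_d|X|$. A steady motion therefore exists whenever $|\gamma|\ge g_0\kappa$, however large $\kappa$ is. This shows that the restriction $\Gamma<g_0$ in Theorem 3 is sharp. For $\kappa>\kappa_*$, such steady motions coexist with the divergent motions of Theorem 2.

## 9 Conclusions

Under Assumptions 1–3, global path following with invariance for an axisymmetric vehicle is governed by the average curvature. It is possible below $|Y/X|$. It is impossible above this value on periodic paths that are planar or of finite type. For closed paths, this gives the exact condition (18) for solvability that persists under small deformations.

We have not decided the problem for an individual path with $\bar\kappa=\kappa_*$. Nor does the converse cover non-periodic paths, or non-planar paths whose curvature vanishes to infinite order. The model excludes unequal sway and heave coefficients, a metacentric restoring moment and actuator limits. As in [1], the damping is linear at all speeds, so divergence means in practice that the vehicle leaves the range where that approximation is valid.

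## Appendix

The letter $C$ denotes positive constants that may change from line to line.

### Proof of Lemma 2

Before $t_0$, the variables $u$ and $\omega$ are bounded and the equation for $\nu$ is affine in $\nu$. The solution therefore exists up to $t_0$. From then on, $\zeta$ and $u-u_d$ decay exponentially, independently of the other states.

Consider
$$\mathcal V=\lambda^2\ln\frac2{1+h}+\frac12|z|^2 .$$
The terms in $\langle z,\ell\rangle$ coming from (13) and (14) cancel. With Young's inequality,
$$
\begin{aligned}
\dot{\mathcal V}&\le-\sigma\lambda^3(1-h)-\sigma\lambda|z|^2+C|z||\zeta|\\
&\le-\sigma_0\left(\lambda^3(1-h)+\frac\lambda2|z|^2\right)+C|\zeta|^2 .
\end{aligned}\tag{20}
$$
Thus $\mathcal V\le\mathcal V(t_0)+C|\zeta(t_0)|^2$ on the maximal interval of existence. It follows that $1+h$ is bounded away from zero, and that $z$ and $k$ are bounded.

By Lemma 1, $|\dot\sigma|\le C\sigma$. Hence $\sigma$, and with it $\nu,\omega,p,\hat p,\theta$, remain bounded on bounded time intervals. This proves forward completeness.

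On a sublevel set, $\mathcal V$ is comparable to $|d-\ell|^2+|z|^2$, because $|d-\ell|^2=2(1-h)$. So (20) gives $\dot{\mathcal V}\le-\mathcal V/C+C|\zeta|^2$. Therefore $d-\ell$ and $z$ decay exponentially.

By (12), there are $K,\mu>0$ such that
$$\frac{\mathrm d}{\mathrm dt}|\eta|\le\sigma\left(-\frac{2|\eta|}{3\Delta}+Ke^{-\mu(t-t_0)}\right). \tag{21}$$
Since $|\eta|/\Delta$ increases with $|\eta|$ and $\sigma\ge\sigma_0$, it follows that $\eta\to0$.

For $|\eta|\le1$ we have $2/(3\Delta)\ge\mu_1$ for a constant $\mu_1>0$. Decrease $\mu$ so that $\mu\le\mu_1\sigma_0/2$. Then (21) gives $\frac{\mathrm d}{\mathrm dt}|\eta|\le-\mu|\eta|$ whenever
$$\frac{2K}{\mu_1}e^{-\mu(t-t_0)}\le|\eta|\le1 .$$
So $\eta$ decays exponentially.

If $|E(t_0)|$ is small, the sublevel set of $\mathcal V$ can be fixed in advance, and $K\le C|E(t_0)|$. The constants in (20) and (21) do not depend on $\nu$. This gives the local estimate.

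Finally, (11) and (12) give $\theta'\to1$ and $\eta'\to0$. Hence $\ell-T\to0$ and $\ell'-T_\theta\to0$. The definition of $z$ then gives $k-T_\theta\to0$. ∎

### Proof of Lemma 3

Choose $\delta>0$ with $|X|\bar\kappa+3\delta<|Y|$. By (3), there is $C_1$ such that
$$|X|\int_{\theta_1}^{\theta_2}|T_\theta|\,d\theta\le(|X|\bar\kappa+\delta)(\theta_2-\theta_1)+C_1\qquad\text{for all }\theta_1\le\theta_2 .$$

The variable $\theta$ is increasing, and $\theta'\to1$. By (6) and Lemma 2, there is a time $t_1$ after which
$$\frac{dS}{d\theta}\le|X||T_\theta|-|Y|+\delta+\frac C\sigma .$$

Since $|S-\sigma|\le V_1$, we can choose $M\ge S(t_1)$ such that $C/\sigma\le\delta$ whenever $S\ge M$. On any interval after $t_1$ on which $S\ge M$, the two inequalities show that $S$ increases by at most $C_1$. Hence $S\le M+C_1$ for all $t\ge t_1$, and $\nu$ is bounded by (4). ∎

### Proof of Lemma 4

Translate $\theta$ so that $\theta_1=0$. Then $\kappa=-\theta^mA(\theta)$, where $m$ is odd, $A$ is smooth and $A_0=A(0)>0$.

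Suppose that $\cos\phi\ge0$ on $[-r,r]$, and put $y=\tan(\phi/2)\in[-1,1]$. Equation (15) becomes
$$y'=g\theta^mAy-\frac\gamma2(1+y^2)+\frac{(1-y^2)\langle Z,B\rangle-2y\langle Z,N\rangle}{2c\sigma\sin\alpha}.$$
Define
$$\epsilon=\left(\frac c{\sigma(0)}\right)^{1/(m+1)},\qquad x=\frac\theta\epsilon,\qquad \beta=\frac{\langle Z,B(0)\rangle}{2c^2}.$$
We work on $|x|\le\ln(1/\epsilon)$, which corresponds to a subinterval of $[-r,r]$ for small $\epsilon$. The symbol $\tilde O$ denotes a bound up to a constant times a power of $\ln(1/\epsilon)$, uniform over the motions considered.

Since $\sigma'$ is bounded, $\sigma=\sigma(0)+O(|\theta|)$. By (16), $g=\epsilon^{-(m+1)}+\tilde O(\epsilon)$. Therefore
$$\frac{dy}{dx}=x^mA(\epsilon x)y-\frac\epsilon2\gamma(\epsilon x)(1+y^2)+\epsilon^{m+2}\beta+\tilde O\big(\epsilon^{m+2}(\epsilon+|y|)\big). \tag{22}$$

*The two expansions.* Substitute $\sum_{j=1}^{m+2}\epsilon^jy_j(x)$ into (22) without its error term, and expand $A$ and $\gamma$ by Taylor's formula. Equating powers of $\epsilon$ gives
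$$\frac{dy_j}{dx}=A_0x^my_j+R_j .$$
Each $R_j$ is a polynomial in $x,y_1,\dots,y_{j-1}$. Its coefficients depend only on the path, except that $R_{m+2}$ contains the additive constant $\beta$.

Let $\Phi(x)=A_0x^{m+1}/(m+1)$. On the half-lines $\pm x\ge0$, solve these equations recursively by
$$y_j^\pm(x)=\int_{\pm\infty}^xe^{\Phi(x)-\Phi(s)}R_j^\pm(s)\,ds .$$
In the range of integration, $\Phi(s)-\Phi(x)\ge\Phi(s-x)$. By induction, each $y_j^\pm$ has at most polynomial growth on its half-line.

The sums $y^\pm=\sum_{j=1}^{m+2}\epsilon^jy_j^\pm$ are therefore $\tilde O(\epsilon)$. They satisfy (22), without its error term, up to a residual $\tilde O(\epsilon^{m+3})$. Moreover,
$$y^-(0)-y^+(0)=Q(\epsilon)+\beta\,\epsilon^{m+2}\int_{\mathbb R}e^{-\Phi(s)}\,ds, \tag{23}$$
where $Q$ is a polynomial of degree at most $m+2$ that depends only on the path.

*Comparison with the motion.* On $[-\ln(1/\epsilon),0]$, put $w=|y-y^-|$. For small $\epsilon$ we have $w\le2$. Using $|y|\le w+\tilde O(\epsilon)$ in (22), we obtain
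$$\frac{dw}{dx}\le\left(-\frac{A_0}2|x|^m+C\epsilon\right)w+\tilde O(\epsilon^{m+3}).$$
Since $m+1\ge2$, Grönwall's inequality gives
$$w(0)\le C\exp\left(-\frac{A_0\ln^{m+1}(1/\epsilon)}{2(m+1)}\right)+\tilde O(\epsilon^{m+3})=\tilde O(\epsilon^{m+3}).$$
The same estimate, run backwards from $x=\ln(1/\epsilon)$, gives $|y(0)-y^+(0)|=\tilde O(\epsilon^{m+3})$. Hence the polynomial (23) is $\tilde O(\epsilon^{m+3})$ at this value of $\epsilon$.

Its coefficient of $\epsilon^{m+2}$ is a nonconstant affine function of $V$, because $Y\ne0$. Let $\mathcal E_1$ be the plane on which that coefficient vanishes. For $V\notin\mathcal E_1$, (23) is a nonzero polynomial of degree $m+2$. Its modulus is thus at least $\epsilon^{m+2}/C$ for all small $\epsilon$. This is a contradiction when $\sigma(0)$ is large. ∎

### Proof of Lemma 5

Since $\sigma'$ is bounded, $\sigma=\sigma(\theta_0)+O(1)$ throughout the period. In particular, $g$ is uniformly large when $M$ is large.

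*Paths of finite type.* Let $C_0=\max|\gamma|+1$. On any interval where $\kappa$ does not change sign, (15) gives, almost everywhere,
$$\psi'\le-g|\kappa|\sin\psi+C_0 . \tag{24}$$
Choose $r\in(0,L)$ with $r(1+2C_0)<\pi/4$, so small that the intervals of radius $2r$ around the zeros of $\kappa$ are disjoint and avoid $\theta_0$. Remove from $[\theta_0,\theta_0+L]$ the open intervals of radius $r$ around these zeros. Each remaining interval $J$ has length at least $r$, and $|\kappa|$ is bounded below on it.

Suppose that $\psi\le3\pi/4$ at the left end of $J$. For large $M$, (24) gives $\psi'\le-\pi/r$ on $J$ whenever $r\le\psi\le3\pi/4$. Hence $\psi\le r$ on $J$, apart from an initial piece of length less than $r$.

Now consider the next zero $\theta_1$. If $\kappa$ keeps its sign there, (24) gives $\psi(\theta_1+r)\le r+2rC_0\le3\pi/4$.

If $\kappa$ changes sign, orient the frame as in Lemma 4 and take $\phi\in(-\pi,\pi]$. Then $\psi=|\phi|$ before $\theta_1$ and $\psi=\pi-|\phi|$ after it. By (24), $|\phi|<\pi/2$ on $[\theta_1-r,\theta_1]$. Lemma 4 therefore gives a point of $(\theta_1,\theta_1+r]$ at which $|\phi|>\pi/2$, that is, $\psi<\pi/2$. By (24) again, $\psi(\theta_1+r)\le\pi/2+rC_0\le3\pi/4$.

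By induction over the finitely many zeros, the motion is favourable at $\theta_0+L$, and $\psi\le r$ outside a set of measure $O(r)$. Since $\kappa\cos\phi=|\kappa|\cos\psi$, the integral is at least $L\bar\kappa-O(r)$. Choose first $r$ and then $M$.

*Planar paths.* Here (15) reads
$$\phi'=-\big(g\kappa+O(1/\sigma)\big)\sin\phi+\varrho\cos\phi,\qquad \varrho=\frac{\langle Z,B\rangle}{c\sigma\sin\alpha},$$
where $\varrho$ lies between two positive multiples of $1/\sigma$. At a point where $\sin\phi=\sigma^{-3}$, we have, for large $M$,
$$(\sin\phi-\sigma^{-3})'=\varrho\cos^2\phi+O(\sigma^{-2})>0 .$$
The motion therefore remains favourable over the whole period.

Take $\phi\in(0,\pi)$ and put $H=\ln\cot(\phi/2)$. Then
$$\cos\phi=\tanh H,\qquad |H|\le\ln(2\sigma^3),\qquad H'=g\kappa-\varrho\sinh H+O(1/\sigma).$$

Fix an interior point $\theta_1$ of the period with $\kappa(\theta_1)>0$, and a number $K>0$. On a fixed short interval ending at $\theta_1$, and for large $M$, we have $H'\ge\sigma/C$ whenever $H\le K$. Since $H\ge-\ln(2\sigma^3)$ at the start of this interval, $H(\theta_1)\ge K$ once $M$ is large enough. The case $\kappa(\theta_1)<0$ is symmetric.

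Thus, at each interior point of the period, $\kappa\cos\phi\to|\kappa|$ as $M\to\infty$, uniformly over favourable motions. Dominated convergence gives the required bound on the integral. ∎
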